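# Optimal gaps of local a posteriori error estimators for a mixed control-state constrained elliptic control problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The mixed constraint $\varepsilon u+y\le\psi$ is a common substitute for the state constraint $y\le\psi$. For its P1 discretization, Hoppe and Kieweg obtained a reliability constant $O(\varepsilon^{-2})$ for one residual estimator. For another they obtained $\varepsilon$-independent constants, at the price of a non-computable consistency error. We determine what is possible without such a term. For a Neumann model problem on a square, with data in the finite element space, we find the smallest product of reliability and efficiency constants among estimators whose indicators see a fixed number of element layers. Its order is $\varepsilon^{-3/2}$ if the error contains the multiplier in $L^2$, and $\varepsilon^{-1}$ if it contains the multiplier in its natural weaker norm. The latter order drops to $\varepsilon^{-1/2}$ if discrete complementarity holds pointwise. For pure state constraints, no such estimator is reliable and efficient on all shape-regular meshes, even for $\psi=0$.

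## 1 Introduction

Residual estimators for control constrained elliptic problems are reliable and efficient up to data oscillations [5]. State constraints are harder, because their multipliers are measures. The upper bound in [7] contains a consistency error that involves the unknown solution. Computable upper bounds were derived in [10, 11]. Two-sided estimates exist for related fourth order obstacle problems, discretized by higher order methods [1].

For Lavrentiev regularization, Hoppe and Kieweg [8] describe two options. The estimator of [5] can be used with a reliability constant $O(\varepsilon^{-2})$. Alternatively, an estimator based on a regularized adjoint state has constants independent of $\varepsilon$, but again needs a consistency error. They argue heuristically that this term is controlled by the estimator and the oscillation of the obstacle. This leaves open whether a better estimator could avoid both drawbacks.

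We show that no local estimator can, and we find the exact order of the unavoidable loss. Following [4], where the dependence on the control cost is studied, we call the product of the reliability and efficiency constants the *gap*. Our results concern a model problem on a square and data without oscillations. They are worst-case statements over data and meshes, and the data in our examples depend on the mesh. They do not restrict estimators that solve global auxiliary problems.

The closest lower bound known to us is due to Li [9]. He proves that local estimators for conforming approximations of interface problems cannot be robust in the coefficient contrast. We use his notion of locality, somewhat enlarged, and the same principle of comparing problems that look alike locally. The constructions are different, and here the lower bounds are matched by upper bounds.

Sections 2 and 3 introduce the problem and its discretization. Section 4 defines local estimators and states the main result, Theorem 4.1. Estimators attaining the optimal orders are given in Sect. 5. The lower bounds come from two examples. The one in Sect. 6 exploits that complementarity is imposed only at the nodes, and it also shows that the consistency error of [8] is not controlled by the estimator. The one in Sect. 7 satisfies complementarity everywhere and covers $\varepsilon=0$.

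## 2 The mixed control-state constrained problem

Let $\Omega=(-1,1)^2$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_m$ for the norm of $H^m(\Omega)$. Subdomains are indicated by a further index.

Let $A=-\Delta+1$ with $\operatorname{dom}A=\{w\in H^2(\Omega):\partial_\nu w=0\}$, and put
$$G=A^{-1},\qquad B=\varepsilon+G,\qquad 0\le\varepsilon\le1 .$$
The operator $G$ is self-adjoint and compact on $L^2(\Omega)$, with $0\le G\le1$ and $G1=1$. It is bounded from $L^2$ to $H^2\subset C(\bar\Omega)$, and by transposition from measures to $L^2$. The spectral theorem gives
$$\|B^{-1}w\|\le\min\{\varepsilon^{-1}\|w\|,\ \varepsilon^{-1/2}\|w\|_1,\ \|Aw\|\},\tag{2.1}$$
where each bound is used only when it is defined.

Fix $\alpha>0$. For $y^d,u^d\in L^2(\Omega)$ and $\psi\in C(\bar\Omega)$, we minimize
$$J(y,u)=\tfrac12\|y-y^d\|^2+\tfrac\alpha2\|u-u^d\|^2\quad\text{subject to}\quad y=Gu,\quad \varepsilon u+y\le\psi .$$
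Large negative constants are Slater points. The unique solution is characterized by
$$y=Gu,\quad \bar p=G(y-y^d),\quad\bar\sigma=G\sigma,\quad \alpha(u-u^d)+\bar p+\bar\sigma+\varepsilon\sigma=0,\tag{2.2a}$$
$$g:=\psi-\varepsilon u-y\ge0,\qquad\sigma\ge0,\qquad(\sigma,g)=0\tag{2.2b}$$
(cf. [2, 8]). The adjoint state is $p=\bar p+\bar\sigma$. If $\varepsilon>0$, then $\sigma\in L^2(\Omega)$. If $\varepsilon=0$, then $\sigma$ is a measure and $(\sigma,\cdot)$ is its pairing with $C(\bar\Omega)$.

## 3 Finite element approximation

We consider all conforming triangulations $\mathcal T_\ell$ of $\Omega$ whose angles are at least a fixed $\vartheta_0\in(0,\pi/4]$. Constants hidden in $\lesssim$ and $\simeq$ depend only on $\alpha$ and $\vartheta_0$. Let $S_\ell$ be the continuous P1 space, with nodal basis $\{\varphi_z\}$, and let $G_\ell:L^2(\Omega)\to S_\ell$ be the Galerkin approximation of $G$.

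Throughout, we assume $y^d,u^d,\psi\in S_\ell$, so that all data oscillations vanish. The scheme of [8] seeks $u_\ell,\sigma_\ell\in S_\ell$ with
$$y_\ell=G_\ell u_\ell,\quad\bar p_\ell=G_\ell(y_\ell-y^d),\quad\bar\sigma_\ell=G_\ell\sigma_\ell,\quad\alpha(u_\ell-u^d)+\bar p_\ell+\bar\sigma_\ell+\varepsilon\sigma_\ell=0,\tag{3.1a}$$
$$g_\ell:=\psi-\varepsilon u_\ell-y_\ell\ge0,\qquad\sigma_\ell\ge0,\qquad\sigma_\ell(z)g_\ell(z)=0\ \text{ at all nodes }z.\tag{3.1b}$$
We set $p_\ell=\bar p_\ell+\bar\sigma_\ell$.

An *instance* $P$ consists of a mesh, the data, and all functions of a solution of (3.1). To construct one, it suffices to choose $u_\ell,\sigma_\ell,\psi,y^d$ satisfying (3.1b), since (3.1a) then defines $u^d$.

An instance is *complementary* if $\sigma_\ell g_\ell=0$ throughout $\Omega$. In this case $u_\ell$ also minimizes $J(G_\ell u,u)$ over all $u\in L^2(\Omega)$ with $\varepsilon u+G_\ell u\le\psi$. Lower bounds for complementary instances therefore apply to the variational discretizations of [3, 6] as well.

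The *uniform mesh of width $h$* consists of the squares of $h\mathbb Z^2$, cut in the direction $(1,1)$. Let $\Delta_h$ be the five-point Laplacian. Let $M$ be the stencil with weight $1/2$ at a node and $1/12$ at each of its six neighbours.

**Lemma 3.1** *Let $w$ be a finitely supported function on $h\mathbb Z^2$. Let $w_h$ and $f_h$ be the P1 functions with nodal values $Mw$ and $(M-\Delta_h)w$. If their supports lie in a part of $\Omega$ where $\mathcal T_\ell$ is uniform of width $h$, then $G_\ell f_h=w_h$. If $w$ is the restriction of a fixed function in $C_c^\infty$, then $w_h\to w$ and $f_h\to Aw$ uniformly as $h\to0$.*

*Proof* The Galerkin equations read $(M-\Delta_h)w_h=Mf_h$. They hold because the two stencils commute. The convergence follows from Taylor's formula. □

## 4 Local error estimators

Write $e_u=u-u_\ell$, and likewise for the other variables. We use the error measures
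$$\mathcal E=\|e_y\|_1+\|e_u\|+\|e_{\bar p}\|_1+\|Be_\sigma\|,\qquad \mathcal E^*=\|e_y\|_1+\|e_u\|+\|e_p\|_1+\|e_\sigma\| .$$
The first is the error of [8, Theorem 5.1], augmented by the multiplier error in the norm suggested by (2.2a). Such an augmentation is customary for obstacle problems [12]. The second, defined for $\varepsilon>0$, is the error in the $O(\varepsilon^{-2})$ estimate of [8, Sect. 2], with full $H^1$-norms.

Let $k\ge1$ and $\rho\ge0$. For $T\in\mathcal T_\ell$, let $\omega_T$ consist of the points of $\bar\Omega$ within distance $\rho$ of the $k$-layer element patch of $T$. An estimator $\eta$ is *local of range $(k,\rho)$* if it has one of the following forms.

1. It is a monotone norm, for example the Euclidean or maximum norm, of indicators $\eta_T\ge0$. Each $\eta_T$ is an arbitrary function of $\varepsilon$, $\alpha$, the whole mesh, $T$, and the restriction of $P$ to $\omega_T$.
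2. It equals $\Psi(\eta^1,\dots,\eta^m)$. Here the $\eta^i$ are of the first form and invariant under the symmetries of the square, and $\Psi$ is nondecreasing in each argument with $\Psi(2\,\cdot)\le2\Psi$.

The second form admits products, such as the square root of $\|\sigma_\ell\|$ times a residual estimator.

The *optimal gap* for $\mathcal E$ on a class of instances is the infimum of $C_{\rm rel}C_{\rm eff}$ over all local estimators of the given range that satisfy
$$\mathcal E\le C_{\rm rel}\,\eta,\qquad\eta\le C_{\rm eff}\,\mathcal E$$
on that class. The definition for $\mathcal E^*$ is the same.

**Theorem 4.1** *There is $\delta_0>0$, depending only on $\alpha$, such that the following holds for every $k\ge1$ and $\varepsilon+\rho^2\le\delta_0$.*

*(a) If $\varepsilon>0$, the optimal gap for $\mathcal E$ on all instances is $\simeq(\varepsilon+\rho^2)^{-1}$.*

*(b) If $\varepsilon>0$ and $\rho^2\le\varepsilon$, the optimal gap for $\mathcal E$ on complementary instances is $\simeq\varepsilon^{-1/2}$.*

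*(c) If $\varepsilon>0$ and $\rho^2\le\varepsilon$, the optimal gap for $\mathcal E^*$ is $\simeq\varepsilon^{-3/2}$, both on all instances and on complementary instances.*

*(d) If $\varepsilon=\rho=0$, no local estimator has a finite gap for $\mathcal E$ on complementary instances.*

*The lower bounds in (a), (b) and (d) persist if only $\psi=0$ is admitted and reliability is weakened to $\|e_u\|\le C_{\rm rel}\eta$. The lower bound in (a) needs only uniform meshes.*

In particular, the lower bounds in (a), (b) and (d) also hold for the unaugmented error of [8]. By (a), an $\varepsilon$-independent gap requires indicators that see a fixed fraction of the domain.

We need two tools. Call instances $(P_0,P_1)$ on the same mesh a *matching pair* if some symmetry of the square preserves the mesh and maps $P_1$ to an instance $P_2$ such that, on each $\omega_T$, $P_0$ coincides with $P_1$ or with $P_2$.

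**Lemma 4.2** *For a matching pair and a local estimator with efficiency constant $C_{\rm eff}$, we have $\eta(P_0)\le2C_{\rm eff}\,\mathcal E(P_1)$. The same holds for $\mathcal E^*$.*

*Proof* For the first form, $\eta_T(P_0)\le\eta_T(P_1)+\eta_T(P_2)$, and hence $\eta(P_0)\le\eta(P_1)+\eta(P_2)$. The errors of $P_1$ and $P_2$ are equal. For the second form, the same argument gives $\eta^i(P_0)\le2\eta^i(P_1)$, and hence $\eta(P_0)\le2\eta(P_1)$. □

Next, define
$$r=(G-G_\ell)u_\ell,\quad s=(G-G_\ell)\sigma_\ell,\quad t=(G-G_\ell)(y_\ell-y^d),\quad q=Gr+s+t .$$
Subtracting (3.1) from (2.2) gives
$$e_y=Ge_u+r,\quad e_{\bar p}=Ge_y+t,\quad e_{\bar\sigma}=Ge_\sigma+s,\quad g=g_\ell-r-Be_u,\tag{4.1}$$
$$\alpha e_u+e_{\bar p}+e_{\bar\sigma}+\varepsilon e_\sigma=(\alpha+G^2)e_u+Be_\sigma+q=0 .\tag{4.2}$$
Consequently,
$$\mathcal E\simeq\|e_u\|+\|r\|_1+\|t\|_1+\|s\|,\qquad\mathcal E^*\simeq\|e_u\|+\|e_\sigma\|+\|r\|_1+\|s+t\|_1 .\tag{4.3}$$
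The second tool is a version of the usual perturbation argument with a feasible comparison control (cf. [11]).

**Lemma 4.3** *Let $v,\tilde\sigma\in L^2(\Omega)$ satisfy $\tilde\sigma\ge0$ and $\tilde g:=g_\ell-r+Bv\ge0$. Then*
$$\|e_u\|^2+\|Be_\sigma\|^2+(\tilde\sigma,g)+(\sigma,\tilde g)\lesssim\|q\|^2+\|v\|^2+\|B(\sigma_\ell-\tilde\sigma)\|^2+(\tilde\sigma,\tilde g).$$

*Proof* We have $\tilde g-g=B(e_u+v)$ and $(\sigma,g)=0$. Therefore
$$(\tilde\sigma,g)+(\sigma,\tilde g)=(\tilde\sigma,\tilde g)+(B(\sigma-\tilde\sigma),e_u+v).$$
Insert $B(\sigma-\tilde\sigma)=B(\sigma_\ell-\tilde\sigma)-q-(\alpha+G^2)e_u$ and apply Young's inequality. The bound for $Be_\sigma$ then follows from (4.2). □

## 5 Reliability and efficiency of optimal estimators

In this section $\varepsilon>0$. For $f\in S_\ell$ and $m\in\{0,1\}$, put
$$\mathcal R_m(f)^2=\sum_Th_T^{4-2m}\|f-G_\ell f\|_T^2+\sum_Fh_F^{3-2m}\|[\partial_\nu G_\ell f]\|_F^2 .$$
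The second sum runs over all edges. On a boundary edge, the jump is the normal derivative itself. Since $\Omega$ is convex and $f$ is piecewise linear, standard residual theory [13] gives
$$\mathcal R_m(f)\simeq\|(G-G_\ell)f\|_m .\tag{5.1}$$
Set
$$\eta(y)=\mathcal R_1(u_\ell),\qquad\eta(\bar p)=\mathcal R_1(y_\ell-y^d),\qquad\eta(p)=\mathcal R_1(y_\ell-y^d+\sigma_\ell),$$
and $\eta_{\rm res}=\eta(y)+\eta(\bar p)+\mathcal R_0(\sigma_\ell)$. Apart from the boundary edges, $\eta(y)+\eta(\bar p)$ is the estimator of [8].

We measure the failure of complementarity by a weighted form of the classical minimum residual:
$$\mu_\lambda^2=\sum_T\mu_{\lambda,T}^2,\qquad\mu_{\lambda,T}=\min\Big\{\lambda\|\sigma_\ell\|_T,\ \frac{\|g_\ell\|_T}{\varepsilon+h_T}\Big\},\qquad\lambda>0 .$$
It vanishes for complementary instances.

For $0<\rho\le1$ we also use an idealized patch estimator. Its only purpose is to show that the dependence on $\rho$ in Theorem 4.1(a) is sharp. Choose a smooth tensor product partition of unity $\chi_j\ge0$ with $\partial_\nu\chi_j=0$ on $\partial\Omega$ and $|D^m\chi_j|\lesssim\rho^{-m}$ for $m\le2$. Its supports $\Omega_j$ are to have diameter at most $\rho$ and bounded overlap. For quadruples $X=(u,y,\sigma,\bar\sigma)$, put
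$$|X|_j^2=\|u\|_{\Omega_j}^2+\|y\|_{1,\Omega_j}^2+\varepsilon^2\|\sigma\|_{\Omega_j}^2+\|\bar\sigma\|_{\Omega_j}^2 .$$
Let $X_\ell$ be the discrete quadruple. Let $\theta_j$ be the infimum of $|X'-X_\ell|_j$ over all $X'=(u',Gu',\sigma',G\sigma')$ with $u',\sigma'\in L^2(\Omega)$ and
$$g':=\psi-Bu'\ge0,\qquad\sigma'\ge0,\qquad\sigma'g'=0\qquad\text{a.e. in }\Omega_j .$$
This number depends only on the restriction of the instance to $\Omega_j$. We assign it to a triangle meeting $\Omega_j$ and set $\theta^2=\sum_j\theta_j^2$.

**Theorem 5.1** *For every instance,*
$$\eta_{\rm res}+\mu_\varepsilon\lesssim\mathcal E\lesssim\varepsilon^{-1/2}\eta_{\rm res}+\varepsilon^{-1}\mu_\varepsilon,\tag{5.2}$$
$$\eta(y)+\eta(p)+\mu_1\lesssim\mathcal E^*\lesssim\varepsilon^{-3/2}\big(\eta(y)+\eta(p)+\mu_1\big),\tag{5.3}$$
$$\eta_{\rm res}+\theta\lesssim\mathcal E\lesssim\eta_{\rm res}+\rho^{-2}\theta .\tag{5.4}$$

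We prepare the proof with three lemmas.

**Lemma 5.2** *We have* $\|e_u\|+\|Be_\sigma\|\lesssim\|q\|+\varepsilon^{-1/2}(\|r\|_1+\mu_\lambda)+\lambda^{-1}\mu_\lambda$.

*Proof* On each $T$, select one of $\sigma_\ell$ and $g_\ell$ that attains the minimum in $\mu_{\lambda,T}$, and set its values at the vertices of $T$ to zero. Doing this simultaneously for all $T$ produces nonnegative $\tilde\sigma,\tilde g\in S_\ell$ with $\tilde\sigma\tilde g=0$.

If $T$ removes $\sigma_\ell(z)$, then $\|\sigma_\ell(z)\varphi_z\|\lesssim\lambda^{-1}\mu_{\lambda,T}$. Hence $\|\sigma_\ell-\tilde\sigma\|\lesssim\lambda^{-1}\mu_\lambda$.

If $T$ removes $g_\ell(z)$, then $\|g_\ell(z)\varphi_z\|\lesssim\varepsilon\mu_{\lambda,T}$ when $h_T\le\varepsilon$, and $\|g_\ell(z)\varphi_z\|_1\lesssim\mu_{\lambda,T}$ otherwise. Hence $g_\ell-\tilde g=a_1+a_2$ with $\|a_1\|\lesssim\varepsilon\mu_\lambda$ and $\|a_2\|_1\lesssim\mu_\lambda$. Apply Lemma 4.3 with $v=B^{-1}(r-a_1-a_2)$, and use (2.1). □

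**Lemma 5.3** *We have* $\mu_{\lambda,T}\lesssim\lambda\|e_\sigma\|_T+\|e_u\|_T+\|\nabla e_y\|_T$.

*Proof* One of $\sigma$ and $g$ vanishes on a set $T'\subset T$ with $|T'|\ge|T|/2$. For affine functions $\pi$, we have $\|\pi\|_T\lesssim\|\pi\|_{T'}$, uniformly in such sets. If $\sigma=0$ on $T'$, this gives $\|\sigma_\ell\|_T\lesssim\|e_\sigma\|_T$.

Otherwise $g_\ell=\varepsilon e_u+e_y$ on $T'$. We may assume $\sigma_\ell|_T\ne0$, so that $g_\ell$ vanishes at a vertex of $T$. With $c$ the mean of $e_y$ on $T$, the inverse and Poincaré inequalities give
$$\|g_\ell\|_T\le h_T\|\nabla g_\ell\|_T\lesssim\|g_\ell-c\|_{T'}\lesssim\varepsilon\|e_u\|_T+h_T\|\nabla e_y\|_T .\qquad\square$$

**Lemma 5.4** *We have $\theta\lesssim\mathcal E$ and $\|e_u\|^2\lesssim\rho^{-2}\theta\,\mathcal E+\|r\|^2+\|t\|^2$.*

*Proof* The exact quadruple $X$ is admissible, so $\theta_j\le\mathcal E_j:=|X-X_\ell|_j$. By (2.1) and (4.2), $\sum_j\mathcal E_j^2\lesssim\mathcal E^2$. This proves the first claim.

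On arbitrary quadruples, consider the quadratic form
$$b_j(u,y,\sigma,\bar\sigma)=(\chi_j(\varepsilon\sigma+\bar\sigma),u)-(\bar\sigma,2\nabla\chi_j\cdot\nabla y+y\Delta\chi_j).$$
Its bilinear form is bounded by $C\rho^{-2}|\cdot|_j|\cdot|_j$. If $y=Gu$ and $\bar\sigma=G\sigma$, then $(\sigma,\chi_jy)=(\bar\sigma,A(\chi_jy))$, so the form equals $(\chi_j\sigma,Bu)$. For admissible $X'$ it follows that
$$b_j(X-X')=(\chi_j(\sigma-\sigma'),g'-g)=(\chi_j\sigma,g')+(\chi_j\sigma',g)\ge0 .$$
Letting $|X'-X_\ell|_j\to\theta_j$, we obtain $b_j(X-X_\ell)\ge-C\rho^{-2}\theta_j\mathcal E_j$. In the sum over $j$, the derivatives of the $\chi_j$ cancel. Thus
$$(\varepsilon e_\sigma+e_{\bar\sigma},e_u)\ge-C\rho^{-2}\theta\,\mathcal E .$$
Since $\varepsilon e_\sigma+e_{\bar\sigma}=-(\alpha+G^2)e_u-Gr-t$, the second claim follows. □

*Proof of Theorem 5.1* The left inequalities follow from (4.3), (5.1) and Lemmas 5.3 and 5.4, together with $\varepsilon\|e_\sigma\|\le\|Be_\sigma\|$. For the right inequalities we again use (4.3) and (5.1). Lemma 5.2 with $\lambda=\varepsilon$ gives (5.2). With $\lambda=1$ and $\|e_\sigma\|\le\varepsilon^{-1}\|Be_\sigma\|$, it gives (5.3). Lemma 5.4 and Young's inequality give (5.4). □

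## 6 A lower bound from nodal complementarity

In the first example, the discrete multiplier is concentrated around isolated contact nodes, where the exact multiplier has almost no mass. The size of the error depends on whether the missing mass can move to a flat contact zone nearby. We place that zone just beyond the range of the indicators.

**Theorem 6.1** *Let $\varepsilon>0$ and $\varepsilon+\rho^2\le1/400$. On a sequence of uniform meshes with $h\to0$, there are matching pairs with $\psi=0$ such that*
$$\|e_u\|\gtrsim1\ \text{ for }P_0,\qquad\mathcal E(P_1)\lesssim\varepsilon+\rho^2 .$$

The flat zones are produced by the following function.

**Lemma 6.2** *For $\varepsilon,b>0$ there is a smooth $w$, supported in $[-5b/8,5b/8]^2$, such that $w+\varepsilon Aw\le1$, with equality on $[-b/8,b/8]^2$.*

*Proof* With $\kappa^2=(1+\varepsilon)/\varepsilon$, the function
$$w_0=\frac1{1+\varepsilon}\Big(1-\frac{\cosh\kappa x_1+\cosh\kappa x_2}{1+\cosh(\kappa b/2)}\Big)$$
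solves $w_0+\varepsilon Aw_0=1$. It is positive on $[-b/4,b/4]^2$ and negative outside $[-b/2,b/2]^2$. By Kato's inequality, $(1+\varepsilon A)\max(w_0,0)\le1$ in the sense of distributions. Mollify $\max(w_0,0)$ with a nonnegative kernel of radius $b/8$. □

*Proof of Theorem 6.1* **Construction.** Choose $L$ with $1/L\in\mathbb N$ and $20\le L/\sqrt{\varepsilon+\rho^2}\le40$, and put $b=L/16$. Divide $\Omega$ into square cells of side $L$ with centres $x_c$. Let $U_0$, $U_1$, $U_2$ be the unions of the closed squares of side $2b$ centred at the points
$$x_c,\qquad x_c\pm(L/4,0),\qquad x_c\pm(0,L/4),$$
respectively. These three sets have mutual distances at least $L/8$.

Take the uniform mesh of width $h$ with $b/(2h)\in\mathbb N$. Let $\sigma_\ell$ be the sum of the $\varphi_z$ over all $z\in2h\mathbb Z^2$ interior to $U_0$. Then $0\le\sigma_\ell\le1$, and $\sigma_\ell\rightharpoonup\frac14\mathbf 1_{U_0}$ in $L^2$ as $h\to0$. In particular, $(\sigma_\ell,1)\to1/64$.

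Both instances have this multiplier, $\psi=0$ and $y^d=y_\ell$. For $P_0$, take
$$g_\ell^0=H(1-\sigma_\ell),\qquad u_\ell^0=-(\varepsilon+G_\ell)^{-1}g^0_\ell,$$
where $H>1$ will be fixed independently of $h$.

For $P_1$, sum the translates of $w$ from Lemma 6.2 to the centres of the squares of $U_1$. Let $w_h,f_h$ be the functions that Lemma 3.1 associates with this sum. They are supported in $U_1$ for small $h$, and $m_h:=\max(w_h+\varepsilon f_h)\to1$. Take
$$u_\ell^1=u^0_\ell+Hf_h/m_h,\qquad\text{so that}\qquad g^1_\ell=g^0_\ell-H(w_h+\varepsilon f_h)/m_h .$$
Since $g^0_\ell=H$ on $U_1$, both instances satisfy (3.1b).

The instances differ only in $U_1$. The reflection $x_1\leftrightarrow x_2$ preserves the mesh and $P_0$, and maps $U_1$ to $U_2$. For small $h$, every $\omega_T$ has diameter less than $L/8$, and so misses $U_1$ or $U_2$. Hence the pair is matching.

In both instances $t=0$, and $\|u_\ell\|$ is bounded independently of $h$. The a priori estimate $\|(G-G_\ell)f\|_1\lesssim h\|f\|$ therefore gives
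$$\|r\|_1+\|s\|_1+\|q\|\to0\qquad(h\to0).\tag{6.1}$$

**The error of $P_1$.** Let $U_1'\subset U_1$ be the union of the concentric squares of side $b/4$. Then $g_\ell^1\to0$ uniformly on $U_1'$. Apply Lemma 4.3 with $\tilde\sigma=8\cdot\mathbf 1_{U_1'}$ and $v=B^{-1}r$. Here $\tilde g=g^1_\ell$, so $(\tilde\sigma,\tilde g)\to0$. Also $\|v\|\to0$. Since $G$ is compact,
$$\limsup_{h\to0}\mathcal E(P_1)\lesssim\varepsilon+\|G\phi\|,\qquad\phi:=\tfrac14\mathbf 1_{U_0}-\tilde\sigma .$$
On each cell, the two parts of $\phi$ have mass $b^2$ and barycentre $x_c$. Thus $\phi$ is orthogonal to cellwise affine functions, and $(\phi,Gf)\lesssim L^2\|f\|$ for all $f$. This gives $\|G\phi\|\lesssim L^2\simeq\varepsilon+\rho^2$.

**The error of $P_0$.** We may assume $\|e_u\|\le1$. For small $h$, (2.1), (4.1), (4.2) and (6.1) then give $\|\sigma\|\lesssim\varepsilon^{-1}$ and $\|g-g_\ell\|\lesssim1$.

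On each triangle, $\sigma_\ell$ is zero or a barycentric coordinate. Hence $|\{g_\ell\le\sqrt H\}|\le4/H$. By Chebyshev's inequality, also $|\{|g-g_\ell|\ge\sqrt H\}|\lesssim1/H$. The set $\{g=0\}$, which carries $\sigma$, therefore has measure $\lesssim1/H$. It follows that
$$(\sigma,1)\lesssim\varepsilon^{-1}H^{-1/2}.$$
Fix $H=C\varepsilon^{-2}$ with $C$ so large that this bound gives $(\sigma,1)\le1/128$. Testing (4.2) with $1$ yields, for small $h$,
$$(1+\alpha)(e_u,1)=(1+\varepsilon)(\sigma_\ell-\sigma,1)-(q,1)\ge1/256 .\qquad\square$$

**Remark 6.3** For $P_0$, the data stay bounded in $L^2$ and have no oscillations. By (5.1) and (6.1), the estimator $\eta(y)+\eta(\bar p)$ tends to zero, while $\|e_u\|$ does not. Theorem 5.1 of [8] bounds $\|e_u\|^2$ by the squared estimator, the squared oscillations and the consistency error, so the consistency error stays bounded away from zero. It therefore cannot be bounded by the estimator and the oscillations, even with a constant depending on $\varepsilon$ and on an $L^2$-bound for the data.

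## 7 Lower bounds under pointwise complementarity

In the second example, a few coarse elements of size $d$ pollute the state in a finely resolved region around them. If there is no multiplier nearby, a smooth downward shift restores feasibility at cost $O(1)$. A large multiplier at distance $O(d)$ prevents this shift, and the cost becomes $1/d$. We arrange that this multiplier cannot be detected from the coarse elements, not even through $\bar\sigma_\ell$.

**Theorem 7.1** *There is $d_0>0$, depending only on $\alpha$, with the following property. Let $d=2^{-n}\le d_0$, $0\le12\varepsilon\le d^2$ and $\rho\le d$.*

*(A) There is a matching pair of complementary instances with $\psi=0$ such that $\|e_u\|\gtrsim d^{-1}$ for $P_0$ and $\mathcal E(P_1)\lesssim1$.*

*(B) If $\varepsilon>0$, there is a matching pair of complementary instances with $\mathcal E^*(P_0)\gtrsim d^{-3}$ and $\mathcal E^*(P_1)\lesssim d^2/\varepsilon$.*

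Assume $d_0\le2^{-9}$. Let $x_0=(\frac12,\frac12)$, $\xi=x-x_0$ and $Q_R=x_0+[-R,R]^2$. Write $\check f(x)=f(-x)$. Let $\zeta_R$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $Q_R$ and supported in $Q_{2R}$, with $|D^m\zeta_R|\lesssim R^{-m}$ for $m\le2$. Put $\chi=\zeta_{1/5}$ and
$$D=x_0+(9d,10d)\times(0,d),\qquad\operatorname{dist}_D(w)=\inf_{\deg\pi\le3}\|w-\pi\|_{L^1(D)} .$$

**The mesh.** Divide $Q_{3d}$ into squares of side $d$. Surround it by single rings of squares of sides $d/2,d/4,\dots,h$, where $h/d$ is a small power of $1/2$. These rings lie in $Q_{4d}$. Do the same around $-x_0$, and fill the rest of $\Omega$ with squares of side $h$.

In each square with hanging nodes, join the centre to the corners and to the hanging nodes. Cut all other squares in the direction $(1,1)$. The resulting mesh is conforming, consists of right isosceles triangles, and is invariant under $x\mapsto-x$. It is uniform of width $d$ on $Q_{2d}$, and uniform of width $h$ outside $\pm Q_{4d}$.

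We always take $h$ sufficiently small, depending on $d$ and $k$. If $(2k+1)h\le d$, then
$$\operatorname{diam}\omega_T\le17d,\qquad\omega_T\cap Q_{2d}\ne\emptyset\ \Rightarrow\ \omega_T\subset Q_{6d}.\tag{7.1}$$

**The source of pollution.** Apply Lemma 3.1, with width $d$, to the grid function equal to $-1$ at $x_0$ and zero elsewhere. This gives $u_b$ and $y_b=G_\ell u_b$, both supported in $Q_{2d}$. The stencil $(1+\varepsilon)M-\varepsilon\Delta_d$ is nonnegative because $12\varepsilon\le d^2$. Hence
$$\varepsilon u_b+y_b\le0 .\tag{7.2}$$

**Lemma 7.2** *The function $r_b=Gu_b-y_b$ satisfies*
$$\|r_b\|_1+\|r_b\|_{L^\infty}\lesssim1,\qquad\|r_b\|_{L^1}\lesssim d^2 .$$
*If $d_0$ is small, then $\operatorname{dist}_D(r_b+\check r_b)\ge c_0d^2$ with an absolute constant $c_0>0$.*

*Proof* We have $u_b=y_b-d^{-2}\gamma(\xi/d)$, where $\gamma=-\Delta_1\varphi_0$ and $\varphi_0$ is the hat function of the unit mesh. Let $N\in C^1(\mathbb R^2)$ be the logarithmic potential with $-\Delta N=\gamma$.

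For polynomials $\pi$, we have $\int\gamma\pi=-\int\varphi_0\Delta_1\pi$. This vanishes for harmonic $\pi$ of degree at most three, and equals $-4$ for $\pi=\operatorname{Re}(\xi_1+i\xi_2)^4$. By the multipole expansion, $N=O(|\xi|^{-4})$ and $\nabla N=O(|\xi|^{-5})$, and $N$ is a nonzero harmonic function outside $[-2,2]^2$. By analyticity and decay, $N$ is not a polynomial on $(9,10)\times(0,1)$.

Put $N_d=N(\xi/d)$ and $w=Gu_b+\chi N_d\in\operatorname{dom}A$. Then
$$Aw=y_b+\chi N_d-2\nabla\chi\cdot\nabla N_d-N_d\Delta\chi .$$
Thus $\|Aw\|\lesssim d$ and $\|Aw\|_{L^1}\lesssim d^2$, which give $\|w\|_2\lesssim d$ and $\|w\|\lesssim d^2$. The upper bounds follow from $r_b=w-y_b-\chi N_d$. On $D$ we have $r_b+\check r_b=-N_d+O(d)$ uniformly, and scaling gives the lower bound. □

**Lemma 7.3** *For small $h$ there are nonnegative $\tau_1,\tau_2\in S_\ell$, supported in $Q_{9/20}$, such that*

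*(i) $\tau_1=0$ on $Q_{7d}$, $\tau_1\ge d^{-4}/2$ on $D$, and $\tau_2=0$ on $Q_{1/6}$;*

*(ii) $G_\ell\tau_1=G_\ell\tau_2$ on $Q_{7d}$ and outside $Q_{9/20}$;*

*(iii) $\|(G-G_\ell)\tau_i\|\lesssim1$ for $i=1,2$.*

*Proof* Let $\beta$ be smooth and even, with $0\le\beta\le d^{-4}$, supported in $\pm[8d,11d]$ and equal to $d^{-4}$ on $[9d,10d]$. Let $\Phi$ solve
$$\Phi''=4\Phi+\beta,\qquad\Phi(0)=\Phi'(0)=0 .$$
Then $\Phi$ is nonnegative and convex, and vanishes on $[-8d,8d]$. On $[-\frac12,\frac12]$ it satisfies $\Phi+|\Phi'|\lesssim d^{-3}$.

For $W=-\chi\,(\Phi(\xi_1)+\Phi(\xi_2))$, we have
$$AW=\chi\,(\beta(\xi_1)+\beta(\xi_2))+O(d^{-3})\ \text{ in }\Omega,\qquad AW=\sum_{i=1}^2(\beta+3\Phi)(\xi_i)\ge0\ \text{ in }Q_{1/5}.$$
Let $W_h$ and $f_h$ be given by Lemma 3.1. Let $\tau_1$ and $\tau_2$ interpolate the positive and negative parts of $f_h$. Then $G_\ell(\tau_1-\tau_2)=W_h$, which proves (ii). Moreover, $\tau_1\to(AW)_+$ and $\tau_2\to(AW)_-$ uniformly.

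Let $\delta^2$ denote the second difference quotient. On functions of one coordinate, $M=1+h^2\delta^2/6$. The quotient $\delta^2\Phi$ is a symmetric average of $\Phi''\ge4\Phi$, so $\delta^2\Phi\ge4\Phi$ by convexity. At the nodes in a neighbourhood of $Q_{1/6}$, it follows that
$$f_h=\sum_{i=1}^2\big((1-h^2/6)\delta^2\Phi-\Phi\big)(\xi_i)\ge0 .$$
Together with the support of $W$ and the uniform convergence, this proves (i).

For (iii), let $w_\pm=G(AW)_\pm$. We have $\|w_-\|\lesssim d^{-3}$, and $Aw_-=0$ in $\pm Q_{1/5}$. Interior estimates give $|D^2w_-|\lesssim d^{-3}$ on $\pm Q_{4d}$. On these squares $w_+=w_-+W=w_-$. Céa's lemma and nodal interpolation now yield
$$\|(G-G_\ell)(AW)_\pm\|_1\lesssim d\cdot d^{-2}+h\|w_\pm\|_2 .$$
The Aubin–Nitsche argument gains a further factor $d$ in $L^2$. Since $G-G_\ell$ is uniformly bounded on $L^2$, (iii) follows for small $h$. □

*Proof of Theorem 7.1* **Construction.** Let $K=\|r_b\|_{L^\infty}$, and let $\Lambda\ge1$ be a constant to be fixed below. Define
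$$\begin{aligned}P_0:&\quad u_\ell=u_b+\check u_b,&&\sigma_\ell=\Lambda(\tau_1+\check\tau_1),&&\psi=\psi_1+\check\psi_1,\\ P_1:&\quad u_\ell=u_b,&&\sigma_\ell=\Lambda(\tau_2+\check\tau_1),&&\psi=\psi_2+\check\psi_1 .\end{aligned}$$
In case (A), take $\psi_1=\psi_2=0$ and $y^d=y_\ell$. In case (B), take $y^d=y_\ell+\sigma_\ell$ and nonnegative $\psi_1,\psi_2\in S_\ell$ with
$$\psi_1=K\text{ on }Q_{6d},\quad\operatorname{supp}\psi_1\subset Q_{7d},\qquad\psi_2=K\text{ on }Q_{1/8},\quad\operatorname{supp}\psi_2\subset Q_{1/6}.$$
By (7.2) and Lemma 7.3(i), these are complementary instances.

By Lemma 7.3(i) and (ii), $P_0$ and $P_1$ differ only in
$$Z=(-Q_{2d})\cup(Q_{9/20}\setminus Q_{6d}).$$
By (7.1), no $\omega_T$ meets both $Z$ and $-Z$. Since $P_0$ is invariant under $x\mapsto-x$, the pair is matching.

In case (A) we have $t=0$, and $\|s\|+\|q\|\lesssim\Lambda$ by Lemmas 7.2 and 7.3. In case (B) we have $s+t=0$, so
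$$\|q\|=\|Gr\|\lesssim\|r\|_{L^1}\lesssim d^2 .$$

For $2d\le R\le1/16$, put
$$r_R=(1-\zeta_R)r_b+K\zeta_R .$$
Then $r_R-r_b$ is nonnegative and supported in $Q_{2R}$. Outside $Q_{2d}$ we have $r_b=Gu_b$ and $Ar_b=0$. Hence $r_R\in\operatorname{dom}A$, and by Lemma 7.2,
$$\|Ar_R\|=\|2\nabla\zeta_R\cdot\nabla r_b+r_b\Delta\zeta_R+KA\zeta_R\|\lesssim R^{-1}.\tag{7.3}$$
Below we apply Lemma 4.3 three times, always with $\tilde\sigma=\sigma_\ell$. Each time, the supports show that $(\sigma_\ell,\tilde g)=0$.

**The error of $P_1$.** In case (A), take $v=B^{-1}r_{1/16}$. Then (2.1), (7.3) and (4.3) give $\mathcal E(P_1)\lesssim\Lambda$.

In case (B), take $v=B^{-1}((1-\zeta_{1/16})r_b)$. Then $\tilde g=g_\ell-\zeta_{1/16}r_b\ge0$, because $g_\ell\ge K$ on $Q_{1/8}$. Interior estimates for $Ar_b=0$ give
$$\|v\|\lesssim\|r_b\|_{1,Q_{1/8}\setminus Q_{1/16}}\lesssim\|r_b\|_{L^1}\lesssim d^2 .$$
Thus $\|e_u\|+\|Be_\sigma\|\lesssim d^2$. By (2.1) and (4.3), $\mathcal E^*(P_1)\lesssim1+d^2/\varepsilon\lesssim d^2/\varepsilon$.

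**The error of $P_0$.** In both cases, take $v=B^{-1}(r_{2d}+\check r_{2d})$. Lemma 4.3 and (7.3) give $(\sigma_\ell,g)\lesssim\Lambda^2+d^{-2}$. Since $\sigma_\ell\ge\Lambda d^{-4}/2$ on $D$,
$$\|g\|_{L^1(D)}\le C(\Lambda d^2+\Lambda^{-1})\,d^2,$$
with $C$ independent of $\Lambda$. Fix first $\Lambda$ and then $d_0$ so that the right-hand side is at most $c_0d^2/2$.

On $D$ we have $g_\ell=0$, so $Be_u=-(r_b+\check r_b)-g$ by (4.1). Lemma 7.2 gives
$$\operatorname{dist}_D(Be_u)\ge c_0d^2/2 .\tag{7.4}$$
By the Bramble–Hilbert lemma, $\operatorname{dist}_D(w)\lesssim d^{m+1}\|w\|_{m,D}$ for $m=0,2,4$. We also have $\varepsilon\le d^2$ and, by interior regularity, $\|G^2f\|_{4,Q_{1/4}}\lesssim\|f\|$. Therefore
$$\operatorname{dist}_D(Bf)\lesssim d^3\|f\|,\qquad\operatorname{dist}_D(BGf)\lesssim d^5\|f\| .\tag{7.5}$$
The first bound and (7.4) give $\|e_u\|\gtrsim d^{-1}$, which proves (A).

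In case (B), the relation $s+t=0$ turns (4.2) into $\alpha e_u=-\varepsilon e_\sigma-G(e_y+e_\sigma)$. Now (7.4) and both bounds in (7.5) give
$$d^2\lesssim d^5(\|e_\sigma\|+\|e_y\|),$$
which proves (B). □

*Proof of Theorem 4.1* Each estimator in Theorem 5.1 is equivalent to the Euclidean norm of local indicators. The upper bound in (a) follows from (5.2) if $\rho^2\le\varepsilon$, and from (5.4) otherwise. The upper bound in (b) is (5.2) with $\mu_\varepsilon=0$. The one in (c) is (5.3).

For the lower bounds, apply Lemma 4.2 to the matching pairs above. Theorem 6.1 gives (a). For (b) and (c), use Theorem 7.1 with $12\varepsilon\le d^2<48\varepsilon$, which is possible if $\delta_0$ is small. For (d), Theorem 7.1(A) gives $C_{\rm rel}C_{\rm eff}\gtrsim d^{-1}$ for arbitrarily small $d$. The final assertions of Theorem 4.1 follow from the statements of Theorems 6.1 and 7.1(A). □

**Remark 7.4** For $P_1$ in case (A) we have $\tilde g\ge g_\ell$, so Lemma 4.3 also gives $(\sigma_\ell,g)+(\sigma,g_\ell)\lesssim1$. The lower bounds in Theorem 4.1(b) and (d) therefore persist if the square root of this complementarity error is added to $\mathcal E$.

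## References

1. Brenner, S.C., Gedicke, J., Sung, L.-Y., Zhang, Y.: An a posteriori analysis of $C^0$ interior penalty methods for the obstacle problem of clamped Kirchhoff plates. SIAM J. Numer. Anal. **55**, 87–108 (2017)
2. Casas, E.: Control of an elliptic problem with pointwise state constraints. SIAM J. Control Optim. **24**, 1309–1318 (1986)
3. Deckelnick, K., Hinze, M.: Convergence of a finite element approximation to a state-constrained elliptic control problem. SIAM J. Numer. Anal. **45**, 1937–1953 (2007)
4. Gaspoz, F., Kreuzer, C., Veeser, A., Wollner, W.: A posteriori error analysis for optimization with PDE constraints. arXiv:2503.13170 (2025)
5. Hintermüller, M., Hoppe, R.H.W., Iliash, Y., Kieweg, M.: An a posteriori error analysis of adaptive finite element methods for distributed elliptic control problems with control constraints. ESAIM COCV **14**, 540–560 (2008)
6. Hinze, M., Meyer, C.: Variational discretization of Lavrentiev-regularized state constrained elliptic optimal control problems. Comput. Optim. Appl. **46**, 487–510 (2010)
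7. Hoppe, R.H.W., Kieweg, M.: A posteriori error estimation of finite element approximations of pointwise state constrained distributed control problems. J. Numer. Math. **17**, 219–244 (2009)
8. Hoppe, R.H.W., Kieweg, M.: Adaptive finite element methods for mixed control-state constrained optimal control problems for elliptic boundary value problems. Comput. Optim. Appl. **46**, 511–533 (2010)
9. Li, Y.: Locally computable error estimators for conforming approximations of interface problems cannot be robust. arXiv:2609.27817 (2026)
10. Rösch, A., Siebert, K.G., Steinig, S.: Reliable a posteriori error estimation for state-constrained optimal control. Comput. Optim. Appl. **68**, 121–162 (2017)
11. Rösch, A., Wachsmuth, D.: A-posteriori error estimates for optimal control problems with state and control constraints. Numer. Math. **120**, 733–762 (2012)
12. Veeser, A.: Efficient and reliable a posteriori error estimators for elliptic obstacle problems. SIAM J. Numer. Anal. **39**, 146–167 (2001)
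13. Verfürth, R.: A Posteriori Error Estimation Techniques for Finite Element Methods. Oxford University Press, Oxford (2013)
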